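\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem,natbib,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\wh}{\widehat}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\pen}{\mathscr{P}}
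\newcommand{\Law}{\operatorname{Law}}
\newcommand{\TV}{\mathrm{TV}}

\title{A Short Proof of the Oracle Regret Bound for Individual Policy Learning from Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized pessimistic policy learning estimates individual policies from offline
trajectories whose subgroup labels are unknown. Miao, Shahbaba and Qu proved that
it has local solutions with the same regret rate as an oracle that knows the
labels. We give a short, self-contained proof of this theorem, keeping the same
logarithmic factors and the same dependence on the mixing rate. One elementary
exponential inequality and a single finite net replace coupling, blocking,
chaining and bounded differences. One cap on the Lagrange multiplier then handles
the primal and dual problems together, without strong duality. The resulting
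bounds hold in finite samples, and the dual bound no longer needs a convex class
of Q-functions.
\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), individuals often respond differently to
the same action, while each trajectory alone is too short to support its own
policy. \citet{msq} address this with Penalized Pessimistic Personalized Policy
Learning (P4L). Each individual receives a latent variable, and a penalty draws
these variables toward $K$ centroids. Their main result, Theorem 3, states that
P4L has a local solution with the oracle regret rate. For $N$ trajectories of
length $T$, this rate is $(NT)^{-1/2}$ up to logarithms. Their Theorem 4 is the
counterpart for the Lagrangian dual.

Theirs is the only proof of these results that we know. Its probabilistic part
cuts each trajectory into blocks and couples alternate blocks to independent
copies, following \citet{berbee} and \citet{yu}. This route remains standard
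\citep[e.g.,][]{brock}. However, the block length uses up the one factor
$\log(NT)$ that the theorem allows, so the proof goes on to chain over infinitely
many nets and to apply a bounded-differences argument. Its optimization part
proves continuity of a constrained value function, bounds the sensitivity of that
function, and establishes strong duality through a perturbation function.

Other concentration tools do not remove this work directly. The Hoeffding-type
inequality in \citet[Chapter 2]{rio} and the bounds of \citet{abeles} use
almost-sure bounds on conditional expectations, whereas $\beta$-mixing controls
them only on average. The Bernstein inequality of \citet{mpr} applies to mixing
sequences, but it has extra logarithmic terms and rests on a more elaborate block
construction.

Our approach is to let the variance term be random. For centered adapted
variables with $|Y_t|\le1$, we show in a few lines that
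\begin{equation}\label{eq:key}
 \EE\exp\Big\{\eta\sum_tY_t-6\eta^2\sum_{t\le s}|\EE_tY_s|\Big\}\le1
 \qquad\text{for every }\eta>0,
\end{equation}
where $\EE_t$ is conditional expectation at time $t$. Under $\beta$-mixing, one
random variable dominates the double sum for all bounded test functions at once.
It therefore stays outside the union bound, and Markov's inequality is enough to
control it. Dependence then costs no factor $\log(NT)$, and we can spend that
factor on a single net.

For the optimization part, we write the primal and dual values as the min-max and
the max-min of one Lipschitz function over fixed compact sets. A single argument
then proves both regret theorems. Since the two values need not agree, the dual
theorem holds for nonconvex classes, an extension that \citet{msq} leave open.

Several ingredients are borrowed. From \citet{msq} we keep the neighborhood of
the true grouping, the reset of one latent variable to its centroid, and the
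mixing with a strictly feasible Q-function. The bound on the multiplier is also
theirs, although they use it only to show that a maximum is attained. Its primal
form is the exact penalty principle of Eremin and \citet{zangwill}; see
\citet{burke}. The pessimism argument is standard \citep[e.g.,][]{xie}, and the
idea that a constant multiplier suffices for a covered policy appears in
\citet{jiang} and \citet{zhu}. The proof of \eqref{eq:key} combines the product
martingale of \citet{dv}, used also by \citet{cerf}, with the discounted
conditional expectations of \citet{kv} and \citet{mw}. Using one integrable weight
for all test functions recalls the variance bound of \citet{viennet}, and
\citet{delyon} gives related exponential inequalities with conditional-moment
corrections. We do not know an earlier statement of \eqref{eq:key}.

Sections \ref{sec:prelim} and \ref{sec:methods} recall the model and the
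estimators. Section \ref{sec:theory} states the results, and Section
\ref{sec:discussion} compares the two proofs. The Supplementary Material, included
below, proves every statement.

\section{Preliminaries}\label{sec:prelim}

This section sets up the decision processes and records the one identity about
policy values that we need.

\subsection{Notations}

We write $[N]=\{1,\dots,N\}$, $n=NT$ and $B=(1-\gamma)^{-1}$, where
$\gamma\in[0,1)$ is the discount factor. The total variation distance is
$\|P-P'\|_{\TV}=\sup_E|P(E)-P'(E)|$. A \emph{constant}, including one hidden in
$\lesssim$, depends only on $\gamma$ and on the quantities
$|\mA|,p_{\min},\beta_0,A_0,\operatorname{diam}\mU,C_{\mF},L_Q,L_f,L_\pi$
introduced below.

\subsection{Frameworks}

The state space $\mS\subseteq\RR^{d_s}$ is Borel and the action space $\mA$ is
finite. We observe $Z_t^i=(S_t^i,A_t^i,R_t^i,S_{t+1}^i)$ for $i\in[N]$ and
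$0\le t<T$.

\begin{assumption}\label{ass:standard}
Individual $i$ follows a stationary behavior policy and has rewards in $[-1,1]$.
Given $(S_t^i,A_t^i)=(s,a)$ and the earlier history, $S_{t+1}^i$ has law
$\PP^i(\cdot\mid s,a)$ and $R_t^i$ has mean $r^i(s,a)$.
\end{assumption}

For a stationary policy $\rho$, put $Q(s,\rho)=\sum_a\rho(a\mid s)Q(s,a)$. With a
common initial law $\nu$, the Q-function and the value of $\rho$ for individual
$i$ are
\[
 Q^i_\rho(s,a)=\EE^\rho\Big[\sum_{t\ge0}\gamma^tR^i_t\,\Big|\,S^i_0=s,A^i_0=a\Big],
 \qquad J^i(\rho)=(1-\gamma)\EE_\nu Q^i_\rho(S_0,\rho).
\]
Let $d^i_\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\Law(S^i_t,A^i_t)$, where the process
starts from $\nu$ and follows $\rho$. The Bellman residual of a bounded measurable
function $Q$ is
\[
 b^i_{Q,\rho}(s,a)=r^i(s,a)+\gamma\int Q(s',\rho)\,\PP^i(ds'\mid s,a)-Q(s,a).
\]
The Bellman equation says that it vanishes when $Q=Q^i_\rho$. The following
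identity is standard \citep[e.g.,][]{jiang}.

\begin{lemma}\label{lem:ope}
For every bounded measurable $Q$,
$J^i(\rho)-(1-\gamma)\EE_\nu Q(S_0,\rho)=\EE_{d^i_\rho}[b^i_{Q,\rho}]$.
\end{lemma}

\section{Methods}\label{sec:methods}

We recall the estimators of \citet{msq}.

\subsection{Heterogeneous Latent Variable Model}

Individual $i$ has a latent variable $u^i\in\mU\subset\RR^{d_u}$, and
$\bu=(u^1,\dots,u^N)$. The classes $\mQ$ of Q-functions, $\mF$ of weights and
$\Pi$ of policies consist of measurable functions of $(s,a,u)$. We write $Q_u$,
$f_u$ and $\pi_u$ for their slices at $u$. The true average value, its plug-in
version and the empirical Bellman moment are
\begin{gather*}
 J(\pi,\bu)=\frac1N\sum_{i=1}^NJ^i(\pi_{u^i}),\qquad
 V(Q,\pi,\bu)=\frac{1-\gamma}N\sum_{i=1}^N\EE_\nu Q_{u^i}(S_0,\pi_{u^i}),\\
 \wh\Phi(Q,f,\pi,\bu)=\frac1n\sum_{i=1}^N\sum_{t=0}^{T-1}f_{u^i}(S^i_t,A^i_t)
 \big\{R^i_t+\gamma Q_{u^i}(S^i_{t+1},\pi_{u^i})-Q_{u^i}(S^i_t,A^i_t)\big\}.
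\end{gather*}
For fixed arguments, let $\Phi=\EE\wh\Phi$.

\subsection{Pessimistic Policy Learning with Latent Variables}

For an uncertainty level $\alpha>0$, define the constraint, the uncertainty set
and the Lagrangian by
\begin{gather*}
 c(Q,\pi,\bu)=\max_{f\in\mF}\wh\Phi(Q,f,\pi,\bu)-\alpha,\qquad
 \Omega(\pi,\bu)=\{Q\in\mQ:c(Q,\pi,\bu)\le0\},\\
 \mL(Q,\pi,\bu,\lambda)=V(Q,\pi,\bu)+\lambda\,c(Q,\pi,\bu).
\end{gather*}
When $\Omega(\pi,\bu)$ is nonempty, the primal and dual pessimistic values are
\[
 P(\pi,\bu)=\min_{Q\in\Omega(\pi,\bu)}V(Q,\pi,\bu),\qquad
 D(\pi,\bu)=\sup_{\lambda\ge0}\min_{Q\in\mQ}\mL(Q,\pi,\bu,\lambda).
\]
We have $D\le P$, because $\mL\le V$ on $\Omega(\pi,\bu)$.

The centroids $\bv=(v^1,\dots,v^K)$ range over the set $\mV_\Delta$ of points of
$\mU^K$ with $\|v^k-v^\ell\|_2\ge\Delta$ for all $k\ne\ell$, where $\Delta>0$ is
fixed. With the penalty $\pen_\mu(\bu,\bv)=\mu\sum_i\min_k\|u^i-v^k\|_2^2$, the
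P4L problem and its dual are
\begin{gather}
 \max_{\pi,\bu,\bv}\ NP(\pi,\bu)-\pen_\mu(\bu,\bv),\label{eq:primal}\\
 \max_{\pi,\bu,\bv,\ \lambda\ge0}\
 N\min_{Q\in\mQ}\mL(Q,\pi,\bu,\lambda)-\pen_\mu(\bu,\bv).\label{eq:dual}
\end{gather}
Both run over the points of $\Pi\times\mU^N\times\mV_\Delta$ with a nonempty
uncertainty set. Local maxima are relative to this domain, with the uniform norm
on $\Pi$. The multiplier of \citet{msq} is $N\lambda$ in our notation.

\section{Theory}\label{sec:theory}

The individuals form unknown groups $\mG^1,\dots,\mG^K$, whose proportions
$p_k=|\mG^k|/N$ are at least a fixed $p_{\min}>0$. Let $g(i)$ be the group of
individual $i$, and let $\bu(\bv)=(v^{g(i)})_{i\in[N]}$. The benchmark
$(\pi_*,\bv_*)$ maximizes $J(\pi,\bu(\bv))$ over $\Pi\times\mV_\Delta$. We write
$\bu_*=\bu(\bv_*)$ and $J_*=J(\pi_*,\bu_*)$. The theorems and the corollary below
carry the same numbers as their counterparts in \citet{msq}.

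\subsection{Assumptions}

\begin{assumption}\label{ass:mixing}
The trajectories are independent, and $(\PP^i,r^i)$ depends only on $g(i)$. There
are $\beta_0\ge0$ and $0<\zeta\le1$ such that, for all $i$, $t$ and $j\ge1$,
\[
 \EE\big\|\Law(Z^i_{t+j}\mid Z^i_0,\dots,Z^i_t)-\Law(Z^i_{t+j})\big\|_{\TV}
 \le\beta_0e^{-\zeta j}.
\]
\end{assumption}

We may therefore index $J^i$, $Q^i_\rho$, $d^i_\rho$ and $b^i_{Q,\rho}$ by the
group. Let $\bar d^k$ be the average of the laws of the observed pairs
$(S^i_t,A^i_t)$ over $i\in\mG^k$ and $0\le t<T$.

\begin{assumption}\label{ass:spaces}
\begin{enumerate}[label=(\alph*)]
\item Each $\mathcal H\in\{\mQ,\mF,\Pi\}$ is nonempty and compact in the uniform
norm. For $0<\epsilon\le1$, it contains an $\epsilon$-net of size at most
$(A_0/\epsilon)^{\fC_{\mathcal H}}$, where $A_0\ge2$ and $\fC_{\mathcal H}\ge1$.
\item The set $\mU$ is compact and $\mV_\Delta$ is nonempty.
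\item The maps $u\mapsto Q_u(s,a)$, $u\mapsto f_u(s,a)$ and
$u\mapsto\pi_u(\cdot\mid s)\in\ell^1(\mA)$ have Lipschitz constants $L_Q$, $L_f$
and $L_\pi$, uniformly over the classes and over $(s,a)$.
\item All $Q\in\mQ$ and $f\in\mF$ satisfy $\|Q\|_\infty\le B$ and
$\|f\|_\infty\le C_{\mF}$. In particular, $|V|\le1$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:real}
For each $(\pi,\bv)\in\Pi\times\mV_\Delta$, some $Q^{\pi,\bv}\in\mQ$ has slice
$Q^k_{\pi_{v^k}}$ at $v^k$ for every $k$. Moreover, let $\pi_*^k$ be the slice of
$\pi_*$ at $v_*^k$. There is one $f_*\in\mF$ whose slice at $v^k_*$ is a density
of $d^k_{\pi_*^k}$ with respect to $\bar d^k$, for every $k$.
\end{assumption}

\begin{remark}
Assumptions 1--4 of \citet{msq} imply these four assumptions. In particular, the
left side in Assumption \ref{ass:mixing} is at most the $\beta$-mixing coefficient
at lag $j$. We have dropped the conditions that our proof never uses: stationarity
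of the observed process, convexity of $\mU$, symmetry of $\mF$, and $0\in\mF$.
\end{remark}

\subsection{Oracle Regret Bounds}

All of our conclusions hold on the single event
\[
 \mE=\Big\{\sup_{Q\in\mQ,\,f\in\mF,\,\pi\in\Pi,\,\bv\in\mV_\Delta}
 \big|(\wh\Phi-\Phi)(Q,f,\pi,\bu(\bv))\big|\le\alpha/4\Big\}.
\]
The first theorem bounds its probability. Put
$\fC=\max\{\fC_{\mQ},\fC_{\mF},\fC_\Pi,d_u\}$.

\begin{theorem}\label{thm:feas}
Let Assumptions \ref{ass:standard}--\ref{ass:real} hold, let
$(NT)^{-2}\le\delta<1$, and let
\begin{equation}\label{eq:alpha}
 \alpha\ge C_0\sqrt{\frac{\fC}{NT\zeta}\sum_{k=1}^K
 \log\frac8{p_k\delta}\,\log(e|\mG^k|T)}
\end{equation}
for a sufficiently large constant $C_0$. Then $\Pr(\mE)\ge1-\delta$. On $\mE$,
every $(\pi,\bv)\in\Pi\times\mV_\Delta$ satisfies
$c(Q^{\pi,\bv},\pi,\bu(\bv))\le-3\alpha/4$, so that
$Q^{\pi,\bv}\in\Omega(\pi,\bu(\bv))$.
\end{theorem}

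The right side of \eqref{eq:alpha} is the uncertainty level of \citet{msq}.
Because the true Q-function is feasible, $P$ underestimates the true value at the
correct grouping. This gives the oracle bound.

\begin{theorem}\label{thm:oracle}
Under the conditions of Theorem \ref{thm:feas}, on $\mE$, every maximizer
$(\wh\pi_\circ,\wh\bv_\circ)$ of $P(\pi,\bu(\bv))$ over $\Pi\times\mV_\Delta$
satisfies $J_*-J(\wh\pi_\circ,\bu(\wh\bv_\circ))\le5\alpha/4$.
\end{theorem}

\subsection{Regret Bounds for the Penalized and Dual Problems}

We now turn to the main theorem, in which the groups are unknown. Let $L\ge1$ be
the Lipschitz constant fixed in Section \ref{sec:cont}, and suppose that
\begin{equation}\label{eq:tuning}
 \alpha\le\min\{1,\Delta\},\qquad \mu\alpha^2>20L^2.
\end{equation}

\begin{theorem}\label{thm:primal}
Assume the conditions of Theorem \ref{thm:feas} and \eqref{eq:tuning}, and let
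$\mQ$ be convex. On $\mE$, and so with probability at least $1-\delta$, problem
\eqref{eq:primal} has a local maximizer $(\wh\pi,\wh\bu,\wh\bv)$ with
\begin{equation}\label{eq:main}
 \max_{i\in[N]}\|\wh u^i-\wh v^{g(i)}\|_2\le\frac{5L}{\mu\alpha},
 \qquad |J_*-J(\wh\pi,\wh\bu)|\le\frac{7\alpha}4.
\end{equation}
\end{theorem}

In the regime of \citet{msq}, $\delta\to0$, $\alpha\to0$ and
$\mu\alpha^2\to\infty$, so \eqref{eq:tuning} eventually holds. With probability
tending to one, we thus obtain a local maximizer with dispersion
$\lesssim(\mu\alpha)^{-1}=o(\alpha)$, and its regret is $O_{\mathrm p}(\alpha)$.
This is their Theorem 3. The next result contains their Theorem 4 in the same way.

\begin{theorem}\label{thm:dual}
Assume the conditions of Theorem \ref{thm:feas} and \eqref{eq:tuning}. The class
$\mQ$ need not be convex. On $\mE$, problem \eqref{eq:dual} has a local maximizer
$(\wh\pi,\wh\bu,\wh\bv,\wh\lambda)$ that satisfies \eqref{eq:main}.
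\end{theorem}

Both theorems also control the regret of each individual.

\begin{corollary}\label{cor:group}
Suppose in addition that $J^k(\pi_*^k)\ge J^k(\pi_u)$ for all $k$, $\pi\in\Pi$
and $u\in\mU$. On $\mE$, the solutions constructed for Theorems \ref{thm:primal}
and \ref{thm:dual} satisfy
\[
 0\le J^k(\pi^k_*)-J^k(\wh\pi_{\wh u^i})\le\frac{7\alpha}{4p_k},
 \qquad i\in\mG^k,\ k\in[K].
\]
The average regret of group $k$ therefore obeys the same bound.
\end{corollary}

\section{Discussion}\label{sec:discussion}

Table \ref{tab:compare} lists what each proof requires. Neither proof relies on
an outside concentration or duality theorem, so the two columns are directly
comparable.

\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs.}\label{tab:compare}
\begin{tabular}{p{0.17\textwidth}p{0.42\textwidth}p{0.31\textwidth}}
\toprule
Task & \citet{msq} & This paper\\
\midrule
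Dependence & Berbee coupling, odd and even blocks, Hoeffding's lemma, bounded
differences & Inequality \eqref{eq:key} and Markov's inequality\\[2pt]
Uniformity & Chaining in each group, then recombination & One finite net\\[2pt]
Primal problem & Two semicontinuity arguments and a sensitivity bound &
Cap on the multiplier\\[2pt]
Dual problem & Perturbation function, supporting slope, strong duality &
The same cap\\
\bottomrule
\end{tabular}
\end{table}

The scope of the results is otherwise unchanged. They assert that good local
solutions exist, and they do not say that every local solution is good or that a
given algorithm finds one. Theorem \ref{thm:primal} still assumes convexity.
Theorem \ref{thm:dual} avoids that assumption by comparing $D$ directly with the
true value, so it makes no claim that the duality gap is zero.

\begin{thebibliography}{99}\small
\bibitem[Ab\'el\`es et~al.(2025)]{abeles}
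B.~Ab\'el\`es, E.~Clerico and G.~Neu. Generalization bounds for mixing processes
via delayed online-to-PAC conversions. In \emph{Algorithmic Learning Theory},
2025. arXiv:2406.12600.

\bibitem[Aliprantis and Border(2006)]{ab}
C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}, third
edition. Springer, 2006.

\bibitem[Berbee(1979)]{berbee}
H.~C.~P. Berbee. \emph{Random Walks with Stationary Increments and Renewal
Theory}. Mathematisch Centrum, Amsterdam, 1979.

\bibitem[Brock and Nagler(2026)]{brock}
T.~Brock and T.~Nagler. Fast rates for nonstationary weighted risk minimization.
arXiv:2602.05742, 2026.

\bibitem[Burke(1991)]{burke}
J.~V. Burke. An exact penalization viewpoint of constrained optimization.
\emph{SIAM J. Control Optim.}, 29:968--998, 1991.

\bibitem[Cerf(2022)]{cerf}
R.~Cerf. A martingale minimax exponential inequality for Markov chains.
arXiv:2211.04856, 2022.

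\bibitem[Delyon(2009)]{delyon}
B.~Delyon. Exponential inequalities for sums of weakly dependent variables.
\emph{Electron. J. Probab.}, 14:752--779, 2009.

\bibitem[Donsker and Varadhan(1975)]{dv}
M.~D. Donsker and S.~R.~S. Varadhan. Asymptotic evaluation of certain Markov
process expectations for large time, I. \emph{Comm. Pure Appl. Math.}, 28:1--47,
1975.

\bibitem[Jiang and Huang(2020)]{jiang}
N.~Jiang and J.~Huang. Minimax value interval for off-policy evaluation and policy
optimization. In \emph{NeurIPS}, 2020. arXiv:2002.02081.

\bibitem[Kipnis and Varadhan(1986)]{kv}
C.~Kipnis and S.~R.~S. Varadhan. Central limit theorem for additive functionals of
reversible Markov processes and applications to simple exclusions. \emph{Comm.
Math. Phys.}, 104:1--19, 1986.

\bibitem[Maxwell and Woodroofe(2000)]{mw}
M.~Maxwell and M.~Woodroofe. Central limit theorems for additive functionals of
Markov chains. \emph{Ann. Probab.}, 28:713--724, 2000.

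\bibitem[Merlev\`ede et~al.(2009)]{mpr}
F.~Merlev\`ede, M.~Peligrad and E.~Rio. Bernstein inequality and moderate
deviations under strong mixing conditions. In \emph{High Dimensional Probability
V}, pages 273--292. IMS, 2009.

\bibitem[Miao et~al.(2025)]{msq}
R.~Miao, B.~Shahbaba and A.~Qu. Reinforcement learning for individual optimal
policy from heterogeneous data. arXiv:2505.09496, 2025. We refer to the version
with within-group coverage and separated centroids.

\bibitem[Rio(2017)]{rio}
E.~Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer,
2017.

\bibitem[Viennet(1997)]{viennet}
G.~Viennet. Inequalities for absolutely regular sequences: application to density
estimation. \emph{Probab. Theory Related Fields}, 107:467--492, 1997.

\bibitem[Xie et~al.(2021)]{xie}
T.~Xie, C.-A. Cheng, N.~Jiang, P.~Mineiro and A.~Agarwal. Bellman-consistent
pessimism for offline reinforcement learning. In \emph{NeurIPS}, 2021.

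\bibitem[Yu(1994)]{yu}
B.~Yu. Rates of convergence for empirical processes of stationary mixing
sequences. \emph{Ann. Probab.}, 22:94--116, 1994.

\bibitem[Zangwill(1967)]{zangwill}
W.~I. Zangwill. Non-linear programming via penalty functions. \emph{Management
Science}, 13:344--358, 1967.

\bibitem[Zhu et~al.(2023)]{zhu}
H.~Zhu, P.~Rashidinejad and J.~Jiao. Importance weighted actor-critic for optimal
conservative offline reinforcement learning. In \emph{NeurIPS}, 2023.
arXiv:2301.12714.
\end{thebibliography}

\newpage
\begin{center}\Large\bf Supplementary Material\end{center}
\setcounter{section}{0}
\renewcommand\thesection{S.\arabic{section}}
\renewcommand\theHsection{S.\arabic{section}}

\section{Proofs of Theoretical Results}

\subsection{Proof of Lemma \ref{lem:ope}}

\begin{proof}
Run $\rho$ from $\nu$, and put $q_t=\EE Q(S_t,A_t)=\EE Q(S_t,\rho)$. Then
$\EE b^i_{Q,\rho}(S_t,A_t)=\EE R_t+\gamma q_{t+1}-q_t$. Multiply by
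$(1-\gamma)\gamma^t$ and sum over $t\ge0$. Since $(q_t)$ is bounded, the sum
telescopes to $J^i(\rho)-(1-\gamma)q_0$.
\end{proof}

\subsection{Continuity bounds and two identities}\label{sec:cont}

The summands of $\wh\Phi$ and the integrands of $V$ are sums of at most
$|\mA|+2$ products of bounded factors. By Assumption \ref{ass:spaces}, each factor
is Lipschitz in $(Q,f,\pi,u^i)$. Hence there is a constant
$L\ge\max\{1,BL_\pi\}$ such that $\wh\Phi$ and $V$, and therefore also $\Phi$ and
$c$, are $L$-Lipschitz for the distance
\begin{equation}\label{eq:dist}
 \|Q-Q'\|_\infty+\|f-f'\|_\infty+\|\pi-\pi'\|_\infty
 +\frac1N\sum_{i=1}^N\|u^i-u'^i\|_2 .
\end{equation}

For the true values, take $Q=Q^i_{\pi_{u'}}$ and $\epsilon=BL_\pi\|u-u'\|_2$. Then
$|Q(s,\pi_u)-Q(s,\pi_{u'})|\le\epsilon$ for all $s$. Since $b^i_{Q,\pi_{u'}}=0$,
we get $|b^i_{Q,\pi_u}|\le\gamma\epsilon$. Lemma \ref{lem:ope} with $\rho=\pi_u$
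now gives
\begin{equation}\label{eq:Jlip}
 |J^i(\pi_u)-J^i(\pi_{u'})|\le\gamma\epsilon+(1-\gamma)\epsilon\le L\|u-u'\|_2 .
\end{equation}

Next, conditioning each summand of $\wh\Phi$ on $(S^i_t,A^i_t)$ shows that
\[
 \Phi(Q,f,\pi,\bu(\bv))
 =\sum_kp_k\,\EE_{\bar d^k}\big[f_{v^k}\,b^k_{Q_{v^k},\pi_{v^k}}\big].
\]
The slices of $Q^{\pi,\bv}$ at the centroids are true Q-functions, so their
residuals vanish. At the benchmark, the weight $f_*$ turns $\bar d^k$ into
$d^k_{\pi_*^k}$, so Lemma \ref{lem:ope} applies. Thus, for all $f\in\mF$,
$Q\in\mQ$ and $(\pi,\bv)\in\Pi\times\mV_\Delta$,
\begin{gather}
 \Phi(Q^{\pi,\bv},f,\pi,\bu(\bv))=0,\qquad
 V(Q^{\pi,\bv},\pi,\bu(\bv))=J(\pi,\bu(\bv)),\label{eq:true}\\
 V(Q,\pi_*,\bu_*)+\Phi(Q,f_*,\pi_*,\bu_*)=J_*.\label{eq:witness}
\end{gather}

\subsection{Proof of Theorem \ref{thm:feas}}

\begin{proof}
We apply Lemma \ref{lem:finite} of Section \ref{sec:aux}. List the pairs
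$(i,Z^i_t)$ as $X_1,\dots,X_n$, one trajectory after another. The trajectories are
independent, so the lemma applies with $\beta(j)=\beta_0e^{-\zeta j}$. Take
$m=\lceil\zeta^{-1}\log\{4(\beta_0\vee1)/\delta\}\rceil$. Then
$\zeta^{-1}\le m\lesssim\zeta^{-1}\log(8/\delta)$, and $1-e^{-\zeta}\ge\zeta/2$
gives
\[
 \sum_{j\ge m}\beta(j)\le\frac{2\beta_0e^{-\zeta m}}{\zeta}
 \le\frac{\delta}{2\zeta}\le\frac{m\delta}2 .
\]

Let $\Theta$ be the product of $(1/n)$-nets of $\mQ$, $\mF$, $\Pi$ and $K$ copies
of $\mU$. By the usual volume bound, the net of $\mU$ needs at most
$(1+2n\operatorname{diam}\mU)^{d_u}$ points. Since $\delta\ge n^{-2}$, we have
$\log(4|\Theta|/\delta)\lesssim K\fC\log(en)$.

For $(Q,f,\pi,\bv)\in\Theta$, the moment $\wh\Phi(Q,f,\pi,\bu(\bv))$ has the form
$n^{-1}\sum_th(X_t)$ with $|h|\le C_{\mF}(1+\gamma B+B)=2BC_{\mF}$. Apply Lemma
\ref{lem:finite} to the functions $h/(4BC_{\mF})$. Rounding an arbitrary parameter
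to $\Theta$ changes each of $\wh\Phi$ and $\Phi$ by at most $4L/n$. So, with
probability at least $1-\delta$, the supremum in $\mE$ is at most
\[
 28BC_{\mF}\sqrt{\frac{m\log(4|\Theta|/\delta)}n}+\frac{8L}n
 \lesssim\sqrt{\frac{K\fC\log(8/\delta)\log(en)}{n\zeta}} .
\]
Because $\log(en)\le\{1+\log(1/p_{\min})\}\log(e|\mG^k|T)$ for each $k$, this is
at most $\alpha/4$ when $C_0$ is large enough. On $\mE$, \eqref{eq:true} gives
$c(Q^{\pi,\bv},\pi,\bu(\bv))\le\alpha/4-\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

\begin{proof}
On $\mE$, every $Q\in\mQ$ has
$c(Q,\pi_*,\bu_*)\ge\Phi(Q,f_*,\pi_*,\bu_*)-5\alpha/4$. Taking $\lambda=1$ and
using \eqref{eq:witness}, we obtain
\begin{equation}\label{eq:bench}
 P(\pi_*,\bu_*)\ge D(\pi_*,\bu_*)\ge\min_{Q\in\mQ}\mL(Q,\pi_*,\bu_*,1)
 \ge J_*-5\alpha/4 .
\end{equation}
Theorem \ref{thm:feas} and \eqref{eq:true} give
$J(\pi,\bu(\bv))\ge P(\pi,\bu(\bv))$ for all $(\pi,\bv)$. At an oracle maximizer,
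the right side is at least $P(\pi_*,\bu_*)$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:primal} and \ref{thm:dual}}

\begin{proof}
Work on $\mE$. Let $W=P$ for Theorem \ref{thm:primal} and $W=D$ for Theorem
\ref{thm:dual}. Put $\kappa=\alpha/(4L)$ and consider the compact set
\[
 \mT=\big\{(\pi,\bu,\bv)\in\Pi\times\mU^N\times\mV_\Delta:
 \|u^i-v^{g(i)}\|_2\le\kappa\text{ for all }i\big\}.
\]
Since $\kappa\le\Delta/4$, the centroid nearest to $u^i$ is $v^{g(i)}$ on $\mT$.
The penalty there is thus $\mu\sum_i\|u^i-v^{g(i)}\|_2^2$. Moving from $\bu(\bv)$
to $\bu$ changes $c$ and $V$ by at most $L\kappa=\alpha/4$. By Theorem
\ref{thm:feas} and \eqref{eq:true}, every point of $\mT$ therefore satisfies
\begin{equation}\label{eq:slater}
 c(Q^{\pi,\bv},\pi,\bu)\le-\alpha/2,\qquad
 D(\pi,\bu)\le P(\pi,\bu)\le J(\pi,\bu(\bv))+\alpha/4 .
\end{equation}

\medskip\noindent\textbf{Step 1: Capping the multiplier.}
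We claim that on $\mT$,
\begin{equation}\label{eq:cap}
 D=\max_{0\le\lambda\le4/\alpha}\ \min_{Q\in\mQ}\mL,
 \qquad\text{and, if $\mQ$ is convex,}\quad
 P=\min_{Q\in\mQ}\ \max_{0\le\lambda\le4/\alpha}\mL .
\end{equation}
Fix a point of $\mT$, suppress $(\pi,\bu)$, and write $Q^0=Q^{\pi,\bv}$. For
$\lambda>4/\alpha$ we have $\mL(Q^0,\lambda)\le1-\lambda\alpha/2<-1$, whereas
$\min_Q\mL(Q,0)\ge-1$. This proves the first formula.

The inner maximum in the second formula is $V(Q)+(4/\alpha)\max\{c(Q),0\}$, which
equals $V(Q)$ for feasible $Q$. It remains to show that it is at least $P$ when
$s=c(Q)>0$. Put $\theta=s/(s+\alpha/2)$ and $Q'=(1-\theta)Q+\theta Q^0\in\mQ$. As
a maximum of affine functions, $c$ is convex, so
$c(Q')\le(1-\theta)s-\theta\alpha/2=0$. Hence
$P\le V(Q')\le V(Q)+2\theta\le V(Q)+4s/\alpha$, as required.

For $\lambda\le4/\alpha$, the function $\mL$ has Lipschitz constant
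$L(1+4/\alpha)\le5L/\alpha$ for the distance \eqref{eq:dist}. Minima and maxima
over fixed sets preserve this constant. So $W$ is $(5L/\alpha)$-Lipschitz on
$\mT$.

\medskip\noindent\textbf{Step 2: Dispersion and local optimality.}
The continuous function $NW-\pen_\mu$ has a maximizer $(\wh\pi,\wh\bu,\wh\bv)$ on
$\mT$. Put $d_i=\|\wh u^i-\wh v^{g(i)}\|_2$. Resetting $\wh u^i$ to
$\wh v^{g(i)}$ keeps the point in $\mT$, lowers the penalty by $\mu d_i^2$, and
lowers $NW$ by at most $5Ld_i/\alpha$. Maximality and \eqref{eq:tuning} give
\[
 d_i\le\frac{5L}{\mu\alpha}<\kappa .
\]
All the inequalities defining $\mT$ are thus strict at the maximizer, so $\mT$ is
a neighborhood of it in $\Pi\times\mU^N\times\mV_\Delta$. For $W=P$, this makes it
a local maximizer of \eqref{eq:primal}. For $W=D$, let $\wh\lambda$ attain the
first maximum in \eqref{eq:cap}. Then $(\wh\pi,\wh\bu,\wh\bv,\wh\lambda)$
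maximizes the objective of \eqref{eq:dual} over the neighborhood
$\mT\times[0,\infty)$.

\medskip\noindent\textbf{Step 3: Regret.}
The benchmark $(\pi_*,\bu_*,\bv_*)$ lies in $\mT$ and has zero penalty. By
\eqref{eq:bench}, maximality and \eqref{eq:slater},
\[
 J_*-5\alpha/4\le W(\pi_*,\bu_*)\le W(\wh\pi,\wh\bu)
 \le J(\wh\pi,\bu(\wh\bv))+\alpha/4 .
\]
Together with the definition of $J_*$, this yields
\begin{equation}\label{eq:centroid}
 0\le J_*-J(\wh\pi,\bu(\wh\bv))\le3\alpha/2 .
\end{equation}
By \eqref{eq:Jlip}, replacing $\bu(\wh\bv)$ by $\wh\bu$ changes $J$ by at most
$L\kappa=\alpha/4$. This proves \eqref{eq:main}.
\end{proof}

\begin{remark}
The bounds hold for every maximizer on $\mT$, and one can be chosen measurably.
The right sides of \eqref{eq:cap} are defined for all data and are continuous in
$(\pi,\bu)$. They are measurable in the data, since each extremum may be taken
over a countable dense set. A real function that is measurable in the data and
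continuous on a compact metric space has a measurable maximizer
\citep[Theorem 18.19]{ab}. We apply this on $\mT$, and then on $[0,4/\alpha]$ to
choose $\wh\lambda$.
\end{remark}

\subsection{Proof of Corollary \ref{cor:group}}

\begin{proof}
The numbers $e_k=J^k(\pi_*^k)-J^k(\wh\pi_{\wh v^k})$ are nonnegative, and
$\sum_kp_ke_k\le3\alpha/2$ by \eqref{eq:centroid}. Hence $e_k\le3\alpha/(2p_k)$.
By \eqref{eq:Jlip}, replacing $\wh v^k$ by $\wh u^i$ adds at most $\alpha/4$. The
lower bound is the hypothesis.
\end{proof}

\section{Auxiliary Results and Proofs}\label{sec:aux}

\begin{lemma}\label{lem:exp}
Let $Y_1,\dots,Y_n$ be adapted to a filtration, with $\EE Y_t=0$ and $|Y_t|\le1$.
Write $\EE_t$ for conditional expectation at time $t$, with $\EE_0=\EE$, and put
$H_t=\sum_{s=t}^n|\EE_tY_s|$. Then, for every $\eta>0$,
\[
 \EE\exp\Big\{\sum_{t=1}^n(\eta Y_t-6\eta^2H_t)\Big\}\le1 .
\]
\end{lemma}

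\begin{proof}
If $\eta\ge1/2$, the exponent is nonpositive because $H_t\ge|Y_t|$. Otherwise,
define
\[
 M_t=\eta\sum_{s=t}^n(1-2\eta)^{s-t}\,\EE_tY_s,\qquad M_{n+1}=0,\qquad
 G_t=\EE_tM_{t+1}.
\]
Summing the geometric series gives $|M_t|,|G_t|\le1/2$. The definitions also give
$G_0=G_n=0$ and, for $t\in[n]$,
\[
 M_t=\eta Y_t+(1-2\eta)G_t,\qquad |M_t|,|G_t|\le\eta H_t .
\]
Each ratio $(1+M_t)/(1+G_{t-1})$ has mean one under $\EE_{t-1}$, so the product of
these ratios has mean one. Since $G_0=G_n$, we may shift the denominators:
\[
 \EE\prod_{t=1}^n\frac{1+M_t}{1+G_t}=1 .
\]
Finally, $\log x\ge1-1/x$ gives
\[
 \log\frac{1+M_t}{1+G_t}\ge\frac{M_t-G_t}{1+M_t}
 =\eta Y_t-\eta\,\frac{Y_tM_t+2G_t}{1+M_t}\ge\eta Y_t-6\eta^2H_t .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:finite}
Let $X_1,\dots,X_n$ take values in a standard Borel space. For $t<s$, suppose that
\[
 \tau_{t,s}=\|\Law(X_s\mid X_1,\dots,X_t)-\Law(X_s)\|_{\TV}
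 \quad\text{satisfies}\quad\EE\tau_{t,s}\le\beta(s-t).
\]
Let $0<\delta<1$, and let $m\ge1$ be an integer with
$\sum_{j\ge m}\beta(j)\le m\delta/2$. Let $\mC$ be a finite set of measurable
functions with values in $[-1/2,1/2]$. Then, with probability at least $1-\delta$,
\[
 \max_{h\in\mC}\Big|\frac1n\sum_{t=1}^n\{h(X_t)-\EE h(X_t)\}\Big|
 \le7\sqrt{\frac{m\log(4|\mC|/\delta)}n}.
\]
\end{lemma}

\begin{proof}
Consider the $2|\mC|$ sequences $Y_t=\pm\{h(X_t)-\EE h(X_t)\}$ in the filtration
generated by $(X_t)$. Each has $|Y_t|\le1$, and $|\EE_tY_s|\le\tau_{t,s}$ for
$s>t$. Bounding the terms with $s-t<m$ by one gives
\[
 \sum_tH_t\le nm+\Xi,\qquad \Xi=\sum_{s-t\ge m}\tau_{t,s}.
\]
The variable $\Xi$ is the same for all the sequences, and $\EE\Xi\le nm\delta/2$.
By Markov's inequality, $\Xi\le nm$ with probability at least $1-\delta/2$.

Put $\ell=\log(4|\mC|/\delta)$ and $\eta=\sqrt{\ell/(12mn)}$. By Lemma
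\ref{lem:exp} and Markov's inequality, each sequence violates
$\eta\sum_tY_t\le6\eta^2\sum_tH_t+\ell$ with probability at most
$e^{-\ell}=\delta/(4|\mC|)$. Hence, with probability at least $1-\delta$, all the
sequences satisfy
\[
 \frac1n\sum_tY_t\le12\eta m+\frac{\ell}{\eta n}
 =\sqrt{\frac{48m\ell}n}\le7\sqrt{\frac{m\ell}n}.\qedhere
\]
\end{proof}

\end{document}
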